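# Enlarged and Optimal Convergence Balls for Newton-like Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound Newton-like iterates by a scalar sequence with memory, under the radius Lipschitz condition with $L$ average, where $uL(u)$ is nondecreasing. Suppose that the hypotheses of Chen and Sun hold on some ball larger than their convergence ball, with $\|B^{-1}f'\|\le v_1$, $\|B^{-1}f'-I\|\le v_2<1$ and $v_1<1+v_2$. In real Banach spaces of numerical index one, including $\mathbb R^d$ with the maximum or sum norm, we obtain a strictly larger radius. For the damped Newton method this holds in every Banach space. In the maximum norm, over all dimensions, the new radius is optimal for Lipschitz and Hölder conditions, and for every nondecreasing $L$ when $v_1\ge v_2$. We also show that some restriction on the norm is necessary.

*Mathematics Subject Classification:* 65H10, 65J15.

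*Key words and phrases:* Newton-like methods, convergence ball, radius Lipschitz condition, optimal radius, numerical index.

## 1. Introduction

Let $X$ and $Y$ be Banach spaces, and let $x^*$ solve the equation

$$f(x)=0. \tag{1.1}$$

Here $f:U_R\to Y$ is continuously differentiable, $U_R$ is the open ball with center $x^*$ and radius $R$, and $f'(x^*)$ is invertible. A Newton-like method for (1.1) is an iteration

$$x_{n+1}=x_n-B(x_n)^{-1}f(x_n), \tag{1.2}$$

where $B(x)$ is an invertible approximation of $f'(x)$.

For Newton's method, the optimal convergence ball was found by Traub and Woźniakowski [14] under a Lipschitz condition. Wang [15] found it under the radius Lipschitz condition with $L$ average,

$$\big\|f'(x^*)^{-1}\big(f'(x)-f'(x^*+\tau(x-x^*))\big)\big\|\le\int_{\tau\|x-x^*\|}^{\|x-x^*\|}L(u)\,du,\quad x\in U_R,\ 0\le\tau\le1, \tag{1.3}$$

with $L$ nondecreasing; see Ferreira [8] for general majorants. Chen and Sun [6, Theorem 3.1] treated (1.2) under Wang's hypotheses and

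$$\|B(x)^{-1}f'(x)\|\le v_1,\qquad \|B(x)^{-1}f'(x)-I\|\le v_2<1,\qquad x\in U_R. \tag{1.4}$$

Taking $R$ so that $\int_0^RL\le1$, their radius is

$$r=\sup\{t\in(0,R):v_1\theta(t)+v_2<1\},\qquad \theta(t)=\frac{\int_0^tuL(u)\,du}{t\big(1-\int_0^tL(u)\,du\big)}. \tag{1.5}$$

Inexact versions were given by Chen and Li [5], by Ferreira and Gonçalves [9] and, in Hilbert space without monotonicity of $L$, by Gonçalves [11]. For exact linear solves they lead to the same formula (1.5). Argyros and George [1] enlarged the radius by using more precise majorants. The usual device in that line of work is a separate center Lipschitz function in the denominator of $\theta$.

Formula (1.5) expresses the requirement that every step reduce the error. We show that, although one step can be as bad as this formula predicts, two consecutive steps often cannot. Assuming that $uL(u)$ is nondecreasing and $r<R$, we define a radius $r^*$ by a scalar recursion and prove the following.

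* In real spaces of numerical index one, (1.3) and (1.4) imply convergence on $U_{r^*}$, and $r^*>r$ whenever $v_1<1+v_2$. The same is true in every Banach space if $v_1+v_2=1$ (Theorem 3.1 and Corollary 5.1).
* In the maximum norm, over all dimensions, $r^*$ is optimal for Lipschitz and Hölder conditions, and for every nondecreasing $L$ if $v_1\ge v_2$ (Theorem 4.1).
* For nondecreasing $L$ and an open set of pairs with $v_1<1+v_2$, no radius larger than $r$ is valid for all norms (Theorem 4.2).

For constant $L$, the ratio $r^*/r$ comes arbitrarily close to $3/2$ for suitable $v_1,v_2$ (Corollary 5.2). The radii based on center conditions are treated in Theorem 3.2.

Estimating the distances between all pairs of iterates recursively, and attaining the estimates in a maximum norm, is an idea from the theory of Krasnosel'skii–Mann iterations; see Baillon and Bruck [2] and Bravo and Cominetti [4]. For exact worst cases of Newton-type methods in one variable, see [13].

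## 2. Preliminaries

Throughout, $L$ is positive and integrable on $(0,R)$, and $\lambda(u)=uL(u)$ is nondecreasing, with $\lambda(0)=0$. Put

$$\omega(t)=\int_0^tL(u)\,du,\qquad W(t)=\int_0^t\lambda(u)\,du,\qquad \beta(t)=\frac{W(t)}t .$$

Except in Theorem 3.2 we assume $\omega(R)\le1$. Then $\beta<\omega<1$ on $(0,R)$, the function $W$ is convex, and $\theta=\beta/(1-\omega)$ is continuous and strictly increasing with $\theta(0+)=0$.

All conditions are affine invariant, so in proofs we take $x^*=0$, $Y=X$ and $f'(0)=I$. Write

$$E(x)=f'(x)-I,\qquad w(x)=f'(x)x-f(x).$$

By (1.3) and Banach's lemma, $f'(x)$ is invertible on $U_R$. The *Newton point* $y=x-f'(x)^{-1}f(x)$ of $x$ satisfies

$$y=w(x)-E(x)y. \tag{2.1}$$

In (1.4) we necessarily have $v_1+v_2\ge1$, and we may assume $v_1\le1+v_2$. We use interchangeably the pair $(v_1,v_2)$ and the parameters

$$c=\frac{1+v_1-v_2}2,\qquad m=\frac{v_1+v_2-1}2,\qquad \gamma=1-c .$$

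Thus $0\le m<c\le1$, $v_1=c+m$ and $v_2=\gamma+m$. We study all iterations whose steps satisfy

$$x_{n+1}=\gamma x_n+cy_n+e_n,\qquad \|e_n\|\le m\|x_n-y_n\|, \tag{2.2}$$

where $y_n$ is the Newton point of $x_n$. The method (1.2) satisfies (2.2) whenever $\|B(x)^{-1}f'(x)-cI\|\le m$.

The numerical radius of an operator $T$ is $\sup\{|\ell(Tx)|:\|\ell\|=\|x\|=\ell(x)=1\}$. A space has *numerical index one* if this always equals $\|T\|$. The spaces $C(K)$ and $L_1(\mu)$, and in particular $\ell_\infty^d$ and $\ell_1^d$, have this property [7]. In every complex Banach space, $\|T\|$ is at most $\mathrm e$ times the numerical radius [3].

**Lemma 2.1.** *Let $\|C\|\le v_1$ and $\|C-I\|\le v_2$. If $X$ is real and has numerical index one, then $\|C-cI\|\le m$. In every Banach space, $\|C-cI\|\le \mathrm e\sqrt{m^2+4c\gamma m}$.*

*Proof.* Let $z=\ell(Cx)$ with $\|\ell\|=\|x\|=\ell(x)=1$. Then $|z|\le v_1$ and $|1-z|\le v_2$. For real $z$ this gives $|z-c|\le m$. For complex $z$,

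$$|z-c|^2=\gamma|z|^2+c|1-z|^2-c\gamma\le m^2+4c\gamma m .$$

To obtain the second assertion in a real space, complexify it with the norm $\sup_\varphi\|x\cos\varphi+y\sin\varphi\|$, which preserves operator norms. ∎

Condition (1.3) compares only points on the same ray from $x^*$. Nevertheless, it controls $w$ in all directions.

**Lemma 2.2.** *Assume (1.3). If $\|x\|\le a$, $\|h\|\le b$ and $a+b<R$, then*

$$\|w(x+h)-w(x)\|\le W(a+b)-W(a).$$

*Proof.* For $0<\tau<1$ let $w_\tau(z)=\big(f(z)-\tau^{-1}f(\tau z)\big)/(1-\tau)$. By (1.3),

$$\|w_\tau'(z)\|=\frac{\|f'(z)-f'(\tau z)\|}{1-\tau}\le\frac{\log(1/\tau)}{1-\tau}\,\lambda(\|z\|).$$

Hence

$$\|w_\tau(x+h)-w_\tau(x)\|\le\frac{\log(1/\tau)}{1-\tau}\int_0^1\lambda(a+sb)\,b\,ds .$$

As $\tau\to1$, we have $w_\tau\to w$ pointwise, and the result follows. ∎

**Lemma 2.3.** *Assume (1.3). Let $0<t<R$, $\|x\|\le t$, and let $y$ be the Newton point of $x$. If $\|x-y\|\le pt(1+\theta(t))$, then*

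$$\|y-w(sx)\|\le p\big(t\theta(t)-W(st)\big),\qquad 0\le s\le1 .$$

*In particular, $\|y\|\le pt\theta(t)$.*

*Proof.* By (1.3) and the monotonicity of $\lambda$, the variation of $u\mapsto E(ux)$ is dominated by the measure $\lambda(ut)\,du/u$. Integration by parts gives $w(x)-w(sx)=\int_s^1u\,dE(ux)\,x$. So, by (2.1),

$$y-w(sx)=-E(sx)y+\int_s^1dE(ux)\,(ux-y).$$

Put $\eta=pt\theta(t)$ and $\sigma=\eta+pt$. Then

$$\|y-w(sx)\|\le\omega(st)\|y\|+\int_s^1\big((1-u)\|y\|+u\sigma\big)\lambda(ut)\frac{du}u . \tag{2.3}$$

At $s=0$ this reads $\|y\|\le(\omega(t)-\beta(t))\|y\|+\beta(t)\sigma$. The number $\eta$ satisfies the corresponding equality, so $\|y\|\le\eta$. With $\eta$ in place of $\|y\|$, the right side of (2.3) equals

$$\omega(t)\eta+p\big(W(t)-W(st)\big)=\eta-pW(st). \qquad ∎$$

## 3. An Enlarged Convergence Ball

Given $t_0\in(0,R)$, define $p_0,t_1,p_1,t_2,\dots$ by

$$(1-p_n)t_n=c\sum_{k=0}^{n-1}\gamma^{n-1-k}G_{nk}(p_n), \tag{3.1}$$

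$$t_{n+1}=t_n\big[\gamma+p_n\big(m+v_1\theta(t_n)\big)\big], \tag{3.2}$$

where $\gamma^0=1$ and

$$G_{nk}(p)=\max_{0\le s\le1}\big[(1+p_k)W(s\gamma^{n-k}t_k)-(1-p)W(st_n)\big].$$

We say that the sequence *terminates* if some $t_n\ge R$, and it is not continued further.

The function $G_{nk}$ is continuous, nonnegative and nondecreasing. Since $\gamma^{n-k}t_k\le t_n$, we also have $G_{nk}(p)\le(1+p)W(t_n)$ on $[0,1]$. By induction, (3.1) therefore has a unique real solution, and

$$0<p_n\le1,\qquad \frac{1-p_n}{1+p_n}\le\beta(t_n). \tag{3.3}$$

Moreover $p_0=1$, and $p_n<1$ for all $n\ge1$ if $c<1$. Replacing $p_n$ by $1$ in (3.2) gives the classical recursion $t_{n+1}=(v_2+v_1\theta(t_n))t_n$. Consequently $t_n\to0$ as soon as one term is smaller than $r$. Define

$$r^*=\sup\{t_0\in(0,R):\ \text{the sequence does not terminate and } t_n\to0\}. \tag{3.4}$$

We abbreviate

$$G_{nk}=G_{nk}(p_n),\qquad \eta_n=p_nt_n\theta(t_n),\qquad \sigma_n=\eta_n+p_nt_n,$$

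so that (3.2) becomes $t_{n+1}=\gamma t_n+c\eta_n+m\sigma_n$.

**Theorem 3.1.** *Let $X$ be any Banach space, and assume (1.3) and (2.2).*

1. *If $\|x_0-x^*\|\le t_0$, then $\|x_n-x^*\|\le t_n$ for every $n$ for which $t_n$ is defined.*
2. *If $\|x_0-x^*\|<r^*$, the iterates remain in $U_R$ and converge to $x^*$.*
3. *We have $r^*\ge r$. If $c<1$ and $r<R$, then $r^*>r$.*

*Proof.* We show by induction that $\|x_k\|\le t_k$ and, when $t_k<R$, that $\|x_k-y_k\|\le\sigma_k$. Suppose this holds for $k<n$. Lemma 2.3 gives $\|y_k\|\le\eta_k$, so $\|cy_k+e_k\|\le t_{k+1}-\gamma t_k$. Hence $\|x_n\|\le t_n$ and

$$\|x_n-\gamma^{n-k}x_k\|\le t_n-\gamma^{n-k}t_k,\qquad k<n. \tag{3.5}$$

Let $t_n<R$. Define $p\ge0$ by $\|x_n-y_n\|=pt_n(1+\theta(t_n))$, and put $\eta=pt_n\theta(t_n)$. For $k<n$, $s\in[0,1]$ and $s'=s\gamma^{n-k}$, Lemmas 2.2 and 2.3 and (3.5) give

$$\begin{aligned}
\|y_n-w(sx_n)\|&\le\eta-pW(st_n),\\
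\|w(sx_n)-w(s'x_k)\|&\le W(st_n)-W(s't_k),\\
\|w(s'x_k)-y_k\|&\le\eta_k-p_kW(s't_k).
\end{aligned}$$

Adding these and choosing the best $s$, we obtain $\|y_n-y_k\|\le\eta+\eta_k-G_{nk}(p)$. By (2.2),

$$x_n-y_n=\gamma^n(x_0-y_n)+\sum_{k<n}\gamma^{n-1-k}\big(c(y_k-y_n)+e_k\big).$$

Taking norms yields

$$\eta+pt_n\le\eta+t_n-c\sum_{k<n}\gamma^{n-1-k}G_{nk}(p).$$

Comparison with (3.1) shows that $p\le p_n$. This completes the induction and proves assertion 1. Assertion 2 follows from (3.4).

Every $t_0<r$ gives $t_n\to0$, so $r^*\ge r$. Let $c<1$ and $r<R$. For $t_0=r$ we have $t_1=r$ and $p_1<1$, and hence $t_2<r$. The numbers $t_1,p_1,t_2$ depend continuously on $t_0$. So $t_1<R$ and $t_2<r$ also hold for some $t_0>r$. ∎

A gain is also available under a center condition

$$\|f'(x^*)^{-1}f'(x)-I\|\le\omega_0(\|x-x^*\|),\qquad x\in U_R, \tag{3.6}$$

where $\omega_0(t)=\int_0^tL_0$, the function $L_0$ is positive, and $\omega_0(R)\le1$. Case (i) below concerns the refinement of (1.5) by a center function. Case (ii) concerns the radius of [6, Theorem 3.2].

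**Theorem 3.2.** *Let $X$ be any Banach space. Assume (3.6), and (2.2) with $c<1$. Consider either of the following cases.*

(i) *Condition (1.3) holds and $m>0$. Put $V=W$ and $\theta_0(t)=\dfrac{V(t)}{t(1-\omega_0(t))}$.*

(ii) *No further condition is assumed. Put $V(t)=\int_0^t\omega_0$ and $\theta_0(t)=\dfrac{t\omega_0(t)+V(t)}{t(1-\omega_0(t))}$.*

*If $r_0<R$ solves $v_1\theta_0(r_0)+v_2=1$, then the iteration converges on a ball of radius strictly larger than $r_0$.*

*Proof.* In case (i) put $g=w$, so that $y-g(x)=-E(x)y$. In case (ii) put $g(x)=x-f(x)$, so that $y-g(x)=E(x)(x-y)$. In both cases $g(0)=0$, and $g$ obeys the inequality of Lemma 2.2 with $V$ in place of $W$. For $\|x\|\le t<R$ it follows that

$$\|y\|\le t\theta_0(t),\qquad \|y-g(x)\|\le t\theta_0(t)-V(t).$$

Since $\theta_0$ is strictly increasing, the iteration converges once it enters $U_{r_0}$.

Let $\|x_0\|\le a_0$ with $a_0$ near $r_0$. Put $a_1=(v_2+v_1\theta_0(a_0))a_0<R$ and $b_k=a_k\theta_0(a_k)$. Comparing both $g(x_0)$ and $g(x_1)$ with $g(\gamma x_0)$ gives $\|y_1-y_0\|\le b_0+b_1-2V(\gamma a_0)$. As in the preceding proof,

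$$\|x_1-y_1\|\le a_1+b_1-2cV(\gamma a_0).$$

In case (ii) this also gives $\|y_1\|\le b_1-2c\,\omega_0(a_1)V(\gamma a_0)$. Therefore

$$\|x_2\|\le\big(v_2+v_1\theta_0(a_1)\big)a_1-2c\mu V(\gamma a_0),$$

where $\mu=m$ in case (i) and $\mu=m+c\,\omega_0(a_1)$ in case (ii). The right side is less than $r_0$ at $a_0=r_0$, and hence also for some $a_0>r_0$. ∎

## 4. Optimality of the Radius

In this section $r<R$. We prove that $r^*$ is optimal under either of the following assumptions.

**(A)** $L(u)=Ku^{\alpha-1}$ with $K>0$ and $0<\alpha\le1$.

**(B)** $L$ is nondecreasing and $v_1\ge v_2$, that is, $c\ge1/2$. In this case we put $\alpha=1$.

In both cases $\lambda(u)/u^\alpha$ is nondecreasing. We need two lemmas on the scalar sequence and one interpolation lemma. The first does not use (A) or (B), and it shows that $r^*$ can be located by bisection.

**Lemma 4.1.** *Let $c<1$. If $t_0<r^*$, then $t_n\to0$. If $r^*<t_0<R$, the sequence terminates.*

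*Proof.* Let a second sequence, marked by bars, start at $\bar t_0=\kappa t_0$ with $\kappa>1$. Both assertions follow once we show that $t_n\to0$ whenever the barred sequence does not terminate.

Put $\chi=\theta/(1+\theta)$ and

$$Z(s,t)=\frac{t\theta(t)-W(st)}{t(1+\theta(t))}=\chi(t)\omega(st)+\int_s^1\big((1-u)\chi(t)+u\big)\lambda(ut)\frac{du}u .$$

Then $0\le Z(s,t)\le\chi(t)<1$, and for $t\le\bar t$,

$$Z(s,\bar t)-Z(s,t)\ge\big(\chi(\bar t)-\chi(t)\big)\big(\omega(t)-\beta(t)\big). \tag{4.1}$$

Equation (3.1) says that $\sigma_n=F_n(\sigma_n)$, where

$$F_n(z)=\gamma^n\big(t_0+\chi(t_n)z\big)+\sum_{k<n}\gamma^{n-1-k}F_{nk}(z),$$

$$F_{nk}(z)=m\sigma_k+c\min_{0\le s\le1}\big[zZ(s,t_n)+\sigma_kZ(s\gamma^{n-k},t_k)+W(st_n)-W(s\gamma^{n-k}t_k)\big].$$

All terms are nonnegative for $z\ge0$, and $F_n$ is a nondecreasing contraction. The same holds with bars, so

$$\bar F_n(z)\ge z\quad\Longrightarrow\quad\bar\sigma_n\ge\bar F_n(z). \tag{4.2}$$

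Suppose that $\mu\ge1$, and that $\bar t_i\ge\mu t_i$ and $\bar\sigma_i\ge\mu\sigma_i$ for $k\le i<n$. From

$$t_{i+1}-\gamma t_i=(m+c\chi(t_i))\sigma_i \tag{4.3}$$

we get $\bar t_n-\gamma^{n-k}\bar t_k\ge\mu(t_n-\gamma^{n-k}t_k)$. By (4.1) and the monotonicity of $\lambda$, it follows that

$$\bar t_n\ge\mu t_n,\qquad \bar F_{nk}(\mu\sigma_n)\ge\mu F_{nk}(\sigma_n). \tag{4.4}$$

Induction with (4.2) and (4.4) gives $\bar t_n\ge\kappa t_n$ and $\bar\sigma_n\ge\kappa\sigma_n$ for all $n$.

Assume that $t_n\not\to0$. Then $r\le t_n\le R/\kappa$ for all $n$. By (3.3) and (4.3), both $\sigma_n$ and $\bar\sigma_n$ lie between positive constants. By (4.1) and compactness, there is $\delta>0$ such that $Z(s,\bar t_n)\ge Z(s,t_n)+\delta$ for all $s$ and $n$.

Let $\mu_0=\liminf\bar\sigma_n/\sigma_n\in[\kappa,\infty)$, and take $1<\mu<\mu_0$. By (4.3), $\liminf\bar t_n/t_n\ge\mu_0$. So (4.4) holds for all $n>k\ge k_0$, for some $k_0$. The term $k=n-1$ gains a further $c\delta\mu\sigma_n$. The initial term and the terms with $k<k_0$ contribute $O(\gamma^n)$ to $F_n(\sigma_n)$. Thus

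$$\bar F_n(\mu\sigma_n)\ge\mu(1+c\delta)\sigma_n-O(\gamma^n).$$

By (4.2), $\mu_0\ge\mu(1+c\delta)$. Letting $\mu\to\mu_0$ gives a contradiction. ∎

**Lemma 4.2.** *Assume (A) or (B), and $c<1$. Let $t_0,\dots,t_{N-1}\in[r,R)$ and put $T_k=\gamma^{-k}t_k$. Then $(1-p_k)T_k^{1+\alpha}$ and $(1+p_k)T_k$ are nondecreasing for $0\le k<N$.*

*Proof.* Write $\Delta_k=(1-p_k)t_k$. Since $m+v_1\theta(r)=c$, we have

$$t_{k+1}\ge(\gamma+cp_k)t_k. \tag{4.5}$$

*The first sequence under (A).* Put $q=1+\alpha$, so that $W$ is homogeneous of degree $q$ and $\beta<\alpha/q$. We first show that $p_n\ge5/8$. If this holds for all earlier indices, then $\gamma^{n-k}t_k\le\zeta^{n-k}t_n$ with $\zeta=(1+5c/8)^{-1}$. Hence $G_{nk}\le(1+p_n)\zeta^{q(n-k)}W(t_n)$, and

$$\Delta_n\le\frac{c(1+p_n)W(t_n)}{\zeta^{-q}-\gamma}\le\frac{(1+p_n)W(t_n)}{1+5q/8}.$$

This gives

$$\frac{1-p_n}{1+p_n}\le\frac{q-1}{q(1+5q/8)}\le\frac29,$$

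so $p_n\ge7/11>5/8$.

The function $(1+5q/8)(5/8)^q$ is log-concave and exceeds $13/8\cdot1/2$ at $q=1$ and $q=2$. Since $p^q/(1+p)$ increases with $p$, the bound on $\Delta_n$ implies

$$\Delta_n\le2p_n^qW(t_n).$$

Define $\hat p$ by $1-\hat p=(1-p_n)(\gamma t_n/t_{n+1})^q$. By homogeneity, $G_{n+1,k}(\hat p)=\gamma^qG_{nk}$ for $k<n$, and

$$G_{n+1,n}(\hat p)=2\gamma^qp_nW(t_n)\ge\gamma^qp_n^{-\alpha}\Delta_n .$$

The convexity of $z^{-\alpha}$ and (4.5) now give

$$c\sum_{k\le n}\gamma^{n-k}G_{n+1,k}(\hat p)\ge\gamma^q\Delta_n(\gamma+cp_n^{-\alpha})\ge\gamma^q\Delta_n\Big(\frac{t_n}{t_{n+1}}\Big)^\alpha=(1-\hat p)t_{n+1}.$$

Hence $p_{n+1}\le\hat p$, which is the assertion.

*The first sequence under (B).* Now $\gamma\le1/2$, $\beta\le\lambda/2$, and

$$W(\gamma b)-W(\gamma a)\le\gamma^2\big(W(b)-W(a)\big),\qquad 0\le a\le b<R .$$

Fix $n\le N-2$, and let $\hat t=t_i=\max_{k\le n}t_k$ with $i\le n$. By (3.1), for $k\le n$,

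$$\Delta_k\le D:=\frac{2cW(\gamma\hat t)}{1-\gamma^3},\qquad\text{and}\qquad \frac{2c\gamma^2}{1-\gamma^3}\le\frac27 .$$

In particular $p_i\ge5/7$. We claim that

$$p_n\ge\tfrac57,\qquad W(\gamma\hat t)\le\tfrac53W(\gamma t_n). \tag{4.6}$$

This is clear if $i=n$. Otherwise $t_{i+1}\le t_i$, so $m+v_1\theta(\hat t)\le c/p_i$. Thus $\theta(\hat t)\le7/5$, and $\theta\ge\beta/(1-\beta)$ gives $\beta(\hat t)\le7/12$. Using $v_1(1+\theta(r))=2c$ and $1+\theta\le1/(1-\omega)$, we also get

$$\beta(\hat t)-\beta(r)\le\frac{\theta(\hat t)-\theta(r)}{1+\theta(r)}\le\frac{1-p_i}{2p_i}.$$

Since $\beta'(t)\ge\lambda(t)/(2t)$ almost everywhere, $W(\hat t)-W(r)\le\Delta_i/p_i\le\frac75D$. Therefore

$$W(\gamma\hat t)-W(\gamma r)\le\tfrac75\gamma^2D\le\tfrac25W(\gamma\hat t).$$

As $t_n\ge r$, this proves the second part of (4.6). The first follows from

$$1-p_n\le\frac D{t_n}\le\frac53\cdot\frac27\,\beta(t_n)\le\frac5{18}<\frac27 .$$

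Keeping only $k=n$ and $s=1$ in the equation for $p_{n+1}$ gives

$$\Delta_{n+1}\ge c\big[(1+p_n)W(\gamma t_n)-\Delta_{n+1}\big].$$

With (4.6) and $1-\gamma^3\ge7/8$, this yields $\Delta_{n+1}\ge9\Delta_n/(20(1+c))$. Also $t_{n+1}\ge\frac{12}7\gamma t_n$ by (4.5), and $(1+c)\gamma\le3/4$. Hence

$$\Delta_{n+1}t_{n+1}\ge\tfrac{36}{35}\gamma^2\Delta_nt_n,$$

which implies the assertion.

*The second sequence.* By what has been proved, $(1-p_{n+1})W(st_{n+1})\ge(1-p_n)W(s\gamma t_n)$ for $0\le s\le1$. So $G_{n+1,k}\le G_{nk}$ for $k<n$, and $G_{n+1,n}\le2p_nW(t_n)\le2\eta_n$. Consequently

$$\Delta_{n+1}\le\gamma\Delta_n+2c\eta_n\le\gamma\Delta_n+2(t_{n+1}-\gamma t_n).$$

This is the inequality $(1+p_{n+1})t_{n+1}\ge\gamma(1+p_n)t_n$. ∎

For $x,x'\in U_R$, let $d(x,x')$ be the infimum of $\int\lambda(\|z\|)\,\|dz\|$ over polygonal paths in $U_R$ from $x$ to $x'$. Put $o=(\|x\|+\|x'\|-\|x-x'\|)/2$. Every such path has nonoverlapping initial and final pieces of lengths $\|x\|-o$ and $\|x'\|-o$. Estimating the integral on these pieces gives

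$$d(x,x')\ge W(\|x\|)+W(\|x'\|)-2W(o)\ge\big|W(\|x\|)-W(\|x'\|)\big|. \tag{4.7}$$

**Lemma 4.3.** *Let $X$ be a finite-dimensional real normed space, and let $\lambda(u)/u^\alpha$ be nondecreasing for some $\alpha>0$. Let $x_0,\dots,x_{N-1}\in U_R\setminus\{0\}$ lie on distinct rays, and let $y_0,\dots,y_{N-1}\in X$. Suppose that $g:U_R\to X$ satisfies $\|g(x)-g(x')\|\le d(x,x')$. Suppose also that there are measurable operator functions $J_k$ on $[0,1]$ with $\|J_k(s)\|\le\lambda(s\|x_k\|)$ and*

$$g(sx_k)=\int_0^sJ_k(u)x_k\,du,\qquad y_k=g(x_k)-\int_0^1J_k(s)y_k\frac{ds}s. \tag{4.8}$$

*Then for every $\kappa>1$ there is a $C^1$ map $f:U_R\to X$ satisfying (1.3), with $f(0)=0$ and $f'(0)=I$, whose Newton point at $\kappa x_k$ is $\kappa y_k$ whenever $\kappa x_k\in U_R$.*

*Proof.* Put $E_k=\int_0^1J_k(s)\,ds/s$, and choose $\varepsilon>0$ with $1+2\varepsilon\le\kappa^\alpha$. Extend $J_k$ to $1<s<R/\|x_k\|$ by $J_k(s)h=\pi_k(h)\,\partial_sg(sx_k)$, where $\pi_k$ is a linear functional with $\pi_k(x_k)=1$ and $\|\pi_k\|=1/\|x_k\|$. The norm bound persists almost everywhere, and so does the first identity in (4.8).

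*Step 1: smoothing along rays.* Let $\phi$ be a smooth probability density supported in a short interval just below $1$. Put

$$\tilde g(x)=\int\phi(a)a^{-1}g(ax)\,da,\qquad \tilde J_k(s)=\int\phi(a)J_k(as)\,da .$$

Then $\|\tilde g(x)-\tilde g(x')\|\le\lambda(\max\{\|x\|,\|x'\|\})\|x-x'\|$ and $\partial_s\tilde g(sx_k)=\tilde J_k(s)x_k$. The function $\tilde J_k$ is smooth for $s>0$, and

$$\|\tilde J_k(s)\|\le\lambda(s\|x_k\|),\qquad s\|\tilde J_k'(s)\|\le K_\phi\lambda(s\|x_k\|)$$

for a constant $K_\phi$. As the support of $\phi$ shrinks to $1$, we have $\tilde g(x_k)\to g(x_k)$ and $\int_0^1\tilde J_k\,ds/s\to E_k$.

*Step 2: prescribing derivatives on the rays.* Fix $\phi$. Write $s=\pi_k(x)$ and $z=x-sx_k$, so that $\|sx_k\|\le\|x\|$. For small $\delta>0$ the $N$ cones $\{\|z\|<\delta s\}$ are disjoint. On the $k$th cone put $P_k(x)=\tilde g(sx_k)+\tilde J_k(s)z$. Then

$$P_k'(x)h=\tilde J_k(s)h+\pi_k(h)\tilde J_k'(s)z,\qquad \|P_k(x)-\tilde g(x)\|\le2\lambda(\|x\|)\|z\|.$$

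Let $\psi(u)=\min\{1,\delta\log_+(\delta/(2u))\}$. This function equals $1$ near $0$, vanishes for $u\ge\delta/2$, and satisfies $|u\psi'(u)|\le\delta$. Define

$$g_1=\tilde g+\psi(\|z\|/s)(P_k-\tilde g)$$

on the $k$th cone, and $g_1=\tilde g$ elsewhere. The product rule gives $\|g_1'(x)\|\le(1+O(\delta))\lambda(\|x\|)$ almost everywhere. Choose $\delta$ so that the factor is at most $1+\varepsilon$. Near the $k$th open ray $g_1$ is smooth, with $g_1(x_k)=\tilde g(x_k)$ and $g_1'(sx_k)=\tilde J_k(s)$.

*Step 3: smoothing in all directions.* Put $g_2(x)=\int\Phi(A)g_1(Ax)\,dA$. Here $\Phi$ is a smooth probability density on matrices, with compact support in $\{\|A\|<1,\ \|A-I\|<\nu\}$.

Near $\hat x\ne0$ write $x=Q(x)\hat x$, with $Q(x)$ invertible and smooth in $x$. The substitution $A\mapsto AQ(x)^{-1}$ shows that $g_2$ is smooth there. Moreover,

$$g_2'(x)=\int\Phi(A)g_1'(Ax)A\,dA,\qquad \|g_2'(x)\|\le(1+\varepsilon)\lambda(\|x\|).$$

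Since $\lambda(0+)=0$, the map $g_2$ is $C^1$ on $U_R$ and $g_2(0)=0$. As $\nu\to0$, dominated convergence gives $g_2(x_k)\to\tilde g(x_k)$ and $\int_0^1g_2'(sx_k)\,ds/s\to\int_0^1\tilde J_k\,ds/s$.

*Step 4: recovering the map.* Let $f_1(x)=x+\int_0^1g_2(sx)s^{-2}\,ds$. By the integrability of $L$, this map is $C^1$, and

$$f_1'(x)=I+\int_0^1g_2'(sx)\frac{ds}s,\qquad f_1'(x)x-f_1(x)=g_2(x).$$

Since $f_1'(x)-f_1'(\tau x)=\int_\tau^1g_2'(sx)\,ds/s$, it satisfies (1.3) with $(1+\varepsilon)L$.

By Steps 1–3, $f_1'(x_k)$ and $f_1(x_k)$ can be made arbitrarily close to $I+E_k$ and $(I+E_k)x_k-g(x_k)$. Remove the remaining errors by adding affine maps multiplied by smooth bump functions. The bumps are fixed in advance, equal $1$ near the respective $x_k$, and have disjoint compact supports in $U_R\setminus\{0\}$. On these supports $L(\|x\|)$ is bounded below, while the second derivative of the correction is arbitrarily small.

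We obtain a map $f_2$ satisfying (1.3) with $(1+2\varepsilon)L$. By (2.1) and (4.8), its Newton point at $x_k$ is $y_k$. Finally, $f(x)=\kappa f_2(x/\kappa)$ has the required properties, because $(1+2\varepsilon)\lambda(u/\kappa)\le\lambda(u)$. ∎

**Theorem 4.1.** *Assume (A) or (B), and let $r^*<\rho<R$. For some dimension $d$ there are $f$ and $B$ on real $\ell_\infty^d$, and a point $x_0\in U_\rho$, with the following properties. Conditions (1.3) and (1.4) hold, $\|B^{-1}f'-cI\|\le m$, and (1.2) fails to converge from $x_0$. If $c<1$, an iterate leaves the domain $U_R$. If $c=1$, the iteration cycles.*

*Proof.* If $c=1$, then $p_n=1$ for all $n$ and $r^*=r$. Take Wang's example $f(x)=x-\operatorname{sgn}(x)\int_0^{|x|}\omega$ on $(-R,R)$, with $B=f'/v_1$. The iteration interchanges $r$ and $-r$.

Let $c<1$ and choose $t_0\in(r^*,\rho)$. By Lemma 4.1 there is $N$ with $t_0,\dots,t_{N-1}\in[r,R)$ and $t_N\ge R$. For $k<N$ and $0\le\tau\le\gamma^k$ put

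$$W_k(\tau)=W(\tau T_k),\qquad A_k=(1+p_k)W_k,\qquad S_k=(1-p_k)W_k .$$

By Lemma 4.2, the derivatives $A_k'$ and $S_k'$ are nondecreasing in $k$ on common domains. Hence so are $A_k$ and $S_k$. For $k<j<N$ define

$$\Gamma_{jk}(\tau)=\max_{0\le u\le\min\{\tau,\gamma^j\}}\big(A_k(u)-S_j(u)\big),$$

and put $\Gamma_{Nk}=0$ and $G_{Nk}=0$. Since $A_k'-S_j'\le2p_kW_k'$, these functions are Lipschitz and satisfy

$$\Gamma_{jk}(0)=0,\qquad 0\le\Gamma_{jk}'\le2p_kW_k',\qquad \Gamma_{jk}(\gamma^k)=G_{jk}\le2\eta_k. \tag{4.9}$$

*The orbit.* We work in $\ell_\infty^{N+1}$, with coordinates $j=0,\dots,N$ written as superscripts. Let $x_0^j=t_0$ and $x_{k+1}=\gamma x_k+cy_k+e_k$, where

$$(y_k^j,e_k^j)=\begin{cases}(\eta_k-G_{jk},\ m\sigma_k),&k<j,\\ (-\eta_k,\ -m\sigma_k),&k\ge j.\end{cases}$$

By (4.9), $\|y_k\|=y_k^N=\eta_k$ and $\|x_k\|=x_k^N=t_k$. By (3.1), $x_k^k=p_kt_k$ for $k<N$. It follows that

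$$x_n^k=(1+p_k)\gamma^{n-k}t_k-t_n,\qquad n\ge k. \tag{4.10}$$

For $n>k$ this gives $x_n^k/x_n^N<p_k=x_k^k/x_k^N$, so the points lie on distinct rays.

*The map $g$ on the segments.* Define $g^j(\tau\gamma^{-k}x_k)=H_k^j(\tau)$ for $0\le\tau\le\gamma^k$ and $k<N$, where

$$H_k^j=\begin{cases}p_kW_k-\Gamma_{jk},&k<j,\\ -p_kW_k,&k\ge j.\end{cases}$$

By (4.9), $|(H_k^j)'|\le p_kW_k'$. We claim that $W_k+H_k^j$ and $W_k-H_k^j$ are nondecreasing in $k$.

If $j=N$, or in the range $k\ge j$, these two functions are $A_k$ and $S_k$ in some order. In the range $k<j<N$ they are

$$\min_{0\le u\le\min\{\tau,\gamma^j\}}\big[A_k(\tau)-A_k(u)+S_j(u)\big]\qquad\text{and}\qquad S_k+\Gamma_{jk},$$

and both are nondecreasing in $k$. At the passage from $k=j-1$ to $k=j<N$ we have, on $[0,\gamma^j]$,

$$A_{j-1}-\Gamma_{j,j-1}\le S_j,\qquad S_{j-1}+\Gamma_{j,j-1}\le A_{j-1}\le A_j .$$

This proves the claim.

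Now let $k<n<N$, and let $x=\tau\gamma^{-n}x_n$ and $x'=\tau'\gamma^{-k}x_k$ lie on the two segments. The claim and the derivative bound give

$$|g^j(x)-g^j(x')|\le W_n(\tau)-W_k(\tau)+p_k|W_k(\tau')-W_k(\tau)|. \tag{4.11}$$

If $\tau'\le\tau$, the right side is at most $W_n(\tau)-W_k(\tau')\le d(x,x')$. If $\tau'>\tau$, we use $\|x-x'\|\ge(x'-x)^k$ and (4.10) to get

$$2o\le T_k\big((1+p_k)\tau+(1-p_k)\tau'\big).$$

By convexity, $2W(o)\le(1+p_k)W_k(\tau)+(1-p_k)W_k(\tau')$. So (4.7) again bounds the right side of (4.11) by $d(x,x')$. For two points on the same segment, the bound follows directly from (4.7).

Thus each $g^j$ is $1$-Lipschitz for $d$ on the union of the segments. McShane's formula [12], $g^j(x)=\inf_z\big(g^j(z)+d(x,z)\big)$ with $z$ ranging over that union, extends it to $U_R$ with the same property. In the maximum norm, $g$ is then $1$-Lipschitz for $d$.

*The operators $J_k$.* Let the $j$th row of $J_k(s)$ be $\lambda(st_k)\ell$, where $\ell$ is the following functional of norm at most one.

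For $k\ge j$, take $\ell(z)=-z^k$. Then $\ell(x_k)=-p_kt_k$ and $\ell(y_k)=\eta_k$.

For $k<j$, take $\ell(z)=(1-a)z^k-az^N$ with $a=(\Gamma_{jk}'/A_k')(s\gamma^k)\in[0,1]$. Then $\ell(x_k)=(p_k-a(1+p_k))t_k$ and $\ell(y_k)=-\eta_k$.

In both cases $\lambda(st_k)\ell(x_k)=\partial_sH_k^j(s\gamma^k)$ almost everywhere, which is the first identity in (4.8). The second follows from $\eta_k=p_kW(t_k)+\omega(t_k)\eta_k$.

*The method.* Choose $\kappa>1$ with $\kappa t_0<\rho$, and take $f$ from Lemma 4.3. Put $M_kz=-z^ke_k/\sigma_k$. Then $\|M_k\|\le m<c$ and $M_k(x_k-y_k)=-e_k$. Define $B=f'(cI+M_k)^{-1}$ at those points $\kappa x_k$ that lie in $U_R$, and $B=f'/c$ elsewhere.

Then $\|B^{-1}f'-cI\|\le m$, which implies (1.4). Starting at $\kappa x_0$, the method follows $\kappa x_1,\kappa x_2,\dots$ and leaves $U_R$ after at most $N$ steps. ∎

**Remark.** The construction works for every $N$ such that $t_0,\dots,t_{N-1}\in[r,R)$. In that range, under (A) or (B) and $c<1$, the error bounds $t_n$ are therefore sharp as well. The case $N=1$ shows that no ball with radius in $(r,R)$ is invariant under all admissible steps. Thus a one-step estimate of the error cannot prove Theorem 3.1.

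The next theorem shows that, under (1.4) alone, some restriction on the norm or on the parameters is unavoidable.

**Theorem 4.2.** *Let $L$ be nondecreasing, $0<v_2<1$ and $1+v_2^2\le v_1^2\le1+\sqrt2\,v_2+v_2^2$. For every $\rho\in(r,R)$ there are a finite-dimensional real normed space, maps $f$ and $B$ satisfying (1.3) and (1.4), and a point of $U_\rho$ from which (1.2) leaves $U_R$.*

*Proof.* Choose $\varphi\in[\pi/2,3\pi/4]$ with $|1-v_2\mathrm e^{i\varphi}|=v_1$. Take $a_0\in(r,\rho)$ and $a_{k+1}=(v_2+v_1\theta(a_k))a_k$. Let $N$ be the first index with $a_N\ge R$.

Let $X$ consist of complex vectors indexed by $(j,\epsilon)\in\{0,\dots,N\}\times\{\pm1\}^N$. Give it the maximum modulus norm and regard it as a real space. Let $C_k$ multiply the coordinate $(j,\epsilon)$ by $\zeta=1-v_2\mathrm e^{i\epsilon_k\varphi}$. Then $C_k$ is invertible, $\|C_k\|=v_1$ and $\|I-C_k\|=v_2$.

Let all coordinates of $x_0$ equal $a_0$. Obtain $y_k$ from $x_k$ by multiplying the coordinate $(j,\epsilon)$ by $\theta(a_k)v_1\zeta^{-1}\mathrm e^{i\epsilon_k\varphi}$ if $j>k$, and by $-\theta(a_k)$ if $j\le k$. Put $x_{k+1}=x_k-C_k(x_k-y_k)$. By induction, $\|x_k\|=a_k$, and each coordinate with $j\ge k$ equals $a_k\exp(i\varphi\sum_{l<k}\epsilon_l)$. A coordinate with $j=k$ provides a real functional $\ell_k$ of norm one with

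$$\ell_k(x_k)=a_k,\qquad \ell_k(y_k)=-\|y_k\|=-a_k\theta(a_k).$$

For $k<n$, choose $\epsilon$ with $\sum_{k\le l<n}\epsilon_l\in\{1,2\}$. The coordinates $(N,\epsilon)$ of $x_k$ and $x_n$ then form an angle of at least $\pi/2$. For $z\in\mathbb C$, let $\xi(z)\in[0,\pi]$ be its angle with that coordinate of $x_k$. Since $2W(u)\le u\lambda(u)$, the function $W(|z|)\cos(2\min\{\xi(z),\pi/2\})$ has gradient at most $\lambda(|z|)$. Hence

$$d(x_k,x_n)\ge W(a_k)+W(a_n),\qquad k<n<N .$$

Put $u_k=y_k/\|y_k\|$ and

$$g(x)=\sum_{k<N}\big(W(a_k)-d(x,x_k)\big)_+u_k,\qquad J_k(s)h=\lambda(sa_k)\ell_k(h)u_k .$$

The separation just proved shows that at most one summand is nonzero at any point, and that $g$ is $1$-Lipschitz for $d$. Also $g(sx_k)=W(sa_k)u_k$, and (4.8) holds. Apply Lemma 4.3 with $\kappa a_0<\rho$. Take $B=f'C_k^{-1}$ at the points $\kappa x_k\in U_R$, and $B=f'C_0^{-1}$ elsewhere. ∎

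## 5. Corollaries

We first return to the hypotheses of Chen and Sun.

**Corollary 5.1.** *Assume (1.3) and (1.4), with $v_1<1+v_2$ and $r<R$.*

1. *If $X$ is real and has numerical index one, or if $X$ is arbitrary and $v_1+v_2=1$, then (1.2) converges on $U_{r^*}$, and $r^*>r$. Under (A) or (B), no larger radius is valid for either class of spaces.*
2. *Fix $L$, $R$ and $c<1$, and suppose that Wang's radius $r_W$, defined by $\theta(r_W)=1$, is less than $R$. If $v_1+v_2-1$ is sufficiently small, then in every Banach space (1.2) converges on a ball of radius larger than $r_W$, and $r_W\ge r$.*

*Proof.* Assertion 1 follows from Lemma 2.1 and Theorems 3.1 and 4.1.

For assertion 2, Lemma 2.1 gives (2.2) with $m$ replaced by $m'=\mathrm e\sqrt{m^2+4c\gamma m}$. At $m'=0$ the radius (1.5) is $r_W$, and some $t_0>r_W$ satisfies $t_1<R$ and $t_2<r_W$. The numbers $t_1,t_2$ and the radius (1.5) are continuous in $m'$. So the same $t_0$ gives a sequence tending to zero for small $m'$. ∎

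Let $L$ be constant and $R=1/L$. The radius of [6, Corollary 4.1] is

$$r=\frac{2(1-v_2)}{L(v_1+2-2v_2)}.$$

After scaling to $L=1$, the recursion (3.1)–(3.2) becomes

$$\begin{aligned}
(1-p_n)t_n&=\frac c2\sum_{j=1}^n\gamma^{j-1}\big[(1+p_{n-j})\gamma^{2j}t_{n-j}^2-(1-p_n)t_n^2\big]_+,\\
t_{n+1}&=t_n\Big[\gamma+p_n\Big(m+\frac{v_1t_n}{2(1-t_n)}\Big)\Big].
\end{aligned} \tag{5.1}$$

**Example.** For the damped Newton method with $c=1/2$ and $m=0$, we have $r=2/3$. Starting from $t_0=0.67$, (5.1) gives $t_1\approx0.6751$, $p_1\approx0.9289$ and $t_2\approx0.6632<2/3$. The error bound first increases and then tends to zero.

The gain exhibited in this example is small. It can be substantial when $v_2$ is close to $1$.

**Corollary 5.2.** *Let $L$ be constant and $R=1/L$. Fix $c\in(0,1)$ and let $m\uparrow c$, so that $v_2\uparrow1$. Then*

$$\frac{r^*}r\longrightarrow1+\frac{(1-c)^2}{2-c}.$$

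*The limit equals $7/6$ for $c=1/2$, and tends to $3/2$ as $c\to0$.*

*Proof.* Take $L=1$ and $b=c\gamma^2/(1-\gamma^3)<1/3$. The asserted limit is $1/(1-b)$, and $r\sim(c-m)/c$.

If $t_0\le\dots\le t_n<1$, then (5.1) gives $1-p_n\le bt_n$, and so

$$t_{n+1}/t_n\ge\gamma+m+t_n(v_1/2-bm).$$

The sequence is therefore nondecreasing whenever $t_0\ge(c-m)/(v_1/2-bm)$. Hence $\limsup r^*/r\le1/(1-b)$.

Conversely, fix $\delta\in(0,1)$ and let $t_0=(1-\delta)r/(1-b)$. As long as $t_0,\dots,t_n\le2r$, (3.3) gives $1-p_k=O(r)$ and $t_{k+1}/t_k=1+O(r)$ for $k\le n$, with constants depending only on $c$. Thus $t_{n-j}=t_n\exp(O(jr))$. Substitution in (5.1) gives $1-p_n=b(1-\gamma^{3n})t_n+O(r^2)$, and then

$$\frac{t_{n+1}}{t_n}=1+c\big[(1-b+b\gamma^{3n})t_n-r\big]+O(r^2).$$

Fix $n_0$ with $2b\gamma^{3n_0}\le\delta/4$. During the first $n_0$ steps, $t_n=t_0(1+O(n_0r))$. For small $r$, induction then shows that every subsequent ratio is at most $1-c\delta r/2$. So $t_n\to0$, and $\liminf r^*/r\ge(1-\delta)/(1-b)$. ∎

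We have not decided whether $r^*$ is optimal when neither (A) nor (B) holds. Nor have we determined the optimal radius over all norms for every pair $(v_1,v_2)$.

## 6. Applications to Inexact and Splitting Methods

Consider the inexact Newton-like method of [5, 9],

$$B(x_n)(x_{n+1}-x_n)=-f(x_n)+z_n,\qquad \|P_nz_n\|\le\vartheta_n\|P_nf(x_n)\|, \tag{6.1}$$

where $P_n$ is invertible and $\vartheta_n\operatorname{cond}(P_nf'(x_n))\le\vartheta$. The radius of Ferreira and Gonçalves [9, Theorem 4] is the solution $r_\vartheta$ of

$$v_1(1+\vartheta)\theta(t)+v_1\vartheta+v_2=1 .$$

**Theorem 6.1.** *Let $X$ be real with numerical index one. Assume (1.3) and (1.4), with $v_1<1+v_2$, $v_1\vartheta+v_2<1$ and $r_\vartheta<R$. Then (6.1) converges on the ball whose radius is given by (3.4) for the parameters $(c,m+v_1\vartheta)$. This radius is strictly larger than $r_\vartheta$.*

*Proof.* The residual condition gives $\|f'(x_n)^{-1}z_n\|\le\vartheta\|x_n-y_n\|$, and hence $\|B(x_n)^{-1}z_n\|\le v_1\vartheta\|x_n-y_n\|$. By Lemma 2.1, (2.2) holds with $m+v_1\vartheta<c$ in place of $m$. For these parameters the radius (1.5) is $r_\vartheta$, and Theorem 3.1 applies. ∎

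Finally, suppose that the Newton equation in $\mathbb R^d$ is solved approximately by one sweep of a splitting method, started at zero, with iteration matrix $H(x)$. The Newton–arithmetic mean method of Galligani [10] with one inner iteration is of this kind. Then $B(x)^{-1}f'(x)=I-H(x)$.

**Corollary 6.1.** *Assume (1.3) in the maximum norm. Suppose that on $U_R$ we have $\|H(x)\|\le h<1$, and that every diagonal entry of $H(x)$ is at least $\gamma>0$. Then the method converges on $U_{r^*}$, where $r^*$ corresponds to $c=1-\gamma$ and $m=h-\gamma$. If the radius (1.5) for these parameters is less than $R$, then $r^*$ is strictly larger than it.*

*Proof.* Subtracting $\gamma I$ from $H(x)$ reduces every absolute row sum by $\gamma$. Hence $\|B^{-1}f'-cI\|=\|H-\gamma I\|\le m$, and Theorem 3.1 applies. ∎
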